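# Adaptation to the noise distribution for Ornstein–Uhlenbeck–Lévy regressions based on discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal with zero mean is observed at discrete times in Ornstein–Uhlenbeck–Lévy noise. For a broad class of such noises we find, up to a constant factor, the minimax error over Hölder balls when the noise distribution is known. We construct a model selection procedure which attains this error without knowing the Lévy triplet, the mean reversion or the smoothness. Errors are measured in the uniform norm at a fixed confidence level, under mild growth conditions on the number of periods and on the optimal bandwidth. The result is uniform over the centred driving processes of the Thorin class with bounded kurtosis and variance at most the sample size. If the mean reversion is known, it is uniform over the whole Thorin class. The Fisher information may be infinite. For pure jump noises the rates can be polynomially faster than those of least squares. We also show that no estimator adapts to all Lévy noises.

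## 1. Introduction

### 1.1. Problem and motivations

Consider the regression model

$$
dy_t=S(t)\,dt+d\xi_t,\qquad d\xi_t=a\xi_t\,dt+du_t,\qquad 0\le t\le n, \tag{1.1}
$$

where $y_0=\xi_0=0$, $-a_*\le a\le 0$, and $u$ is a non-deterministic Lévy process. The unknown signal $S$ is $1$-periodic. We assume that $\int_0^1S=0$, since for $a=0$ the mean of $S$ cannot be separated from the drift of $u$. The observations are

$$
(y_{t_l})_{0\le l\le N},\qquad t_l=l/p,\qquad N=np.
$$

The distribution $Q$ of the noise is unknown.

Pchelintsev, Pergamenshchikov and Povzun [17], continuing [11], study this problem with shrunken weighted least squares estimates. Their model selection procedure attains Pinsker's constant for the robust risk, that is, for the worst case over a family of noises containing the white noise. The gain they guarantee from shrinking $d$ coefficients is of order $(d/n)^2$, so it does not change the rate.

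Two questions remain. How accurately can $S$ be recovered under the impulse noise which is actually present? Can this accuracy be reached when that noise is unknown? Linear estimates cannot settle either question, because their quadratic risk depends on a centred noise only through its covariance.

The closest results concern independent errors.

- For a location parameter the natural benchmark is the Hellinger modulus [8]. Compton and Valiant [6] attain it up to logarithms for mixtures of symmetric log-concave laws, and show that this is impossible for general symmetric unimodal laws. Wang and Gao [19] remove the logarithms for symmetric log-concave laws and a somewhat larger class. Linear regression with symmetric log-concave errors is treated in [5].
- In nonparametric regression, Jirak, Meister and Reiß [10] adapt to the smoothness and to the sharpness of one-sided errors with a prescribed form of the tail. Adaptation to the error law is also studied in [2] and [20].

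For parametric models with stable or locally stable noise, fast rates for the drift are known [1, 16]. In model (1.1), however, the observations are dependent. The innovations may be asymmetric, heavy-tailed and singular, and their law changes with $p$.

### 1.2. Main contributions

Let $F$ be the law of the rescaled innovation of $\xi$ over one sampling step. Let $\mathcal H(t)$ be the largest squared Hellinger distance between $F$ and its shifts of size at most $t$. For the Hölder ball with smoothness $\beta$ and radius $L$ put

$$
h_*=\inf\{h\ge 1/p:\ Nh\,\mathcal H(Lh^\beta)\ge \ln N\}. \tag{1.2}
$$

Suppose that $n\ge\ln N$, that $h_*$ is polynomially small in $N$, and that $N^{-1}\le L\le N$. Under the two conditions of Section 2, we prove that the minimax error for known $Q$ is of order $Lh_*^\beta$. One estimator attains this order without using $Q$, $\beta$ or $L$, and with no logarithmic loss (Theorem 5.2). It uses only $a_*$, an upper bound for $\beta$, and the constants in the two conditions.

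The first condition holds with an absolute constant for the whole Thorin class, at every frequency. This class contains the Brownian, stable, tempered stable, normal inverse Gaussian, gamma and variance gamma processes. The noise may depend on $n$ and $p$, so $F$ may have a pole, a jump or a cusp. The condition also covers arbitrary jumps in the presence of a Brownian part, at high frequency. The second condition is needed only when $a$ is unknown. It follows from centring and bounds on the variance and kurtosis.

For a pure jump noise of the Thorin class with activity index $\gamma$, the rate is

$$
p^{-\beta}+\Big(\frac{\ln n}{n\,p^{2/\gamma-1}}\Big)^{\beta/(2\beta+1)}
$$

(Corollary 5.3). For example, with normal inverse Gaussian noise and $p=n$, the effective observation time is $n^2$ instead of $n$. Some restriction on the noise is necessary (Theorem 5.4).

The proofs rest on two facts. First, a version of the Hellinger distance built from unimodal test functions can be estimated from $m$ dependent observations with accuracy $(\ln m)/m$ (Theorem 3.2). Second, in the Thorin class this version loses only a constant fraction of the information about a shift, even after the data are blurred on the scale of that shift (Proposition 2.1).

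Several ideas are borrowed. Fitting until the residuals look like noise is the principle of [7], and the comparison across resolutions follows Lepski [14]. Interval tests for the Hellinger distance are used in [6]; see also [4] for minimum distance estimation in this metric. Smoothing a location model is used in [9], and offset symmetrization in [15].

We do not obtain sharp constants. The estimator is defined by a finite search, and we make no claim about its computational cost.

### 1.3. Plan of the paper

Section 2 states the conditions. Section 3 studies the distance used to compare residuals, and Section 4 constructs the procedure. The main results are in Section 5. The conditions are checked in Section 6, and the main results are proved in Section 7. The Appendix contains an auxiliary inequality.

## 2. Main conditions

Throughout, we fix $0<\alpha\le1/4$ and assume that $p\ge a_*$. The symbol $\mathbf C$ denotes positive constants which may change from line to line. Put

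$$
X_l=y_{t_{l-1}},\quad Y_l=p(y_{t_l}-y_{t_{l-1}}),\quad \zeta_l=\xi_{t_{l-1}},\quad \Phi_l=\int_0^{t_{l-1}}S,\quad \theta_l=p(\Phi_{l+1}-\Phi_l).
$$

The sequences $\Phi$ and $\theta$ are $p$-periodic. The *phase* of $l$ is its residue modulo $p$ in $\{1,\dots,p\}$. From (1.1),

$$
X_l=\Phi_l+\zeta_l,\qquad Y_l=\theta_l+b\zeta_l+\varepsilon_l,\qquad b=p(e^{a/p}-1)\in[-a_*,0], \tag{2.1}
$$

where the variables $\varepsilon_l=p\int_{t_{l-1}}^{t_l}e^{a(t_l-s)}du_s$ are i.i.d. We denote their law by $F$.

For a law $P$ on $\mathbb R$, write $P\psi=\int\psi\,dP$. Let $P+s$ be its shift by $s$, and let $P_t$ be its convolution with the uniform law on $[0,t]$. Set

$$
H^2(P,P')=\tfrac12\int(\sqrt{dP}-\sqrt{dP'})^2,\qquad \mathcal H(t)=\sup_{|s|\le t}H^2(F,F+s).
$$

Let $\Psi$ be the set of continuous functions $\psi:\mathbb R\to[0,1]$ which are unimodal, meaning that every set $\{\psi>x\}$ is an interval, possibly empty or unbounded. Define

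$$
\mathsf D(P,P')=\sup_{\psi\in\Psi}\big(|P\psi-P'\psi|-P\psi^2-P'\psi^2\big). \tag{2.2}
$$

For absolutely continuous laws the continuity of $\psi$ can be dropped, by averaging $\psi$ over short intervals.

**H₁)** *For a known constant $0<\kappa\le1$,*

$$
\mathsf D(F_t,F_t+s)\ge\kappa\,\mathcal H(t)\qquad\text{for all } t>0,\ t\le s\le2t.
$$

An infinitely divisible law, or a Lévy process, belongs to the *Thorin class* if its Lévy measure has densities $k_\pm(|x|)/|x|$ on the two half-lines, with $k_\pm$ completely monotone. The drift and the Gaussian part are arbitrary. These laws are also called extended generalized gamma convolutions [3].

**Proposition 2.1.** *Condition H₁ holds with an absolute constant $\kappa$ in each of the following cases:*

1. *$u$ belongs to the Thorin class;*
2. *$F$ has a log-concave density;*
3. *$u$ is a compound Poisson process with drift, of intensity at most $p\ln2$;*
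4. *$u$ has a nonzero Brownian part, and $p$ exceeds a threshold depending on $a_*$ and the law of $u$.*

*If $u_1$ has finite variance and the Brownian part carries at least a fraction $\varsigma$ of it, then H₁ holds for every $p$ with $\kappa=\varsigma/512$.*

To identify $a$, the noise must vary between periods. For $K\ge1$ let $\mathcal E$ be the event that $\max_l|\zeta_l|\le N^K$ and that, for some $0<W\le N^K$:

- at each phase, at least $n/2$ of the $n$ values $\zeta_l$ lie in $[-W,W]$;
- at least $pn^2/K$ ordered pairs $(l,l')$ with equal phases satisfy $\zeta_l,\zeta_{l'}\in[-W,W]$ and $|\zeta_l-\zeta_{l'}|\ge W/K$.

**H₂)** *Either $a$ is known, in which case we put $K=1$, or $\mathbf P(\mathcal E)\ge1-\alpha/2$ for a known constant $K$.*

**Proposition 2.2.** *There are $K$ and $n_0$ such that $\mathbf P(\mathcal E)\ge1-\alpha/2$ for $n\ge n_0$ in each of the following cases:*

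1. *$\mathbf Eu_1=0$, $\mathbf Eu_1^2\le N$ and $\mathbf Eu_1^4\le\varkappa(\mathbf Eu_1^2)^2$. Here $K$ and $n_0$ depend only on $\alpha,a_*,\varkappa$.*
2. *$a<0$ and $\mathbf E|u_1|^\epsilon<\infty$ for some $\epsilon>0$. Here $K$ and $n_0$ depend on $\alpha$, $a$ and the law of $u$.*

## 3. Comparison of residual distributions

**Lemma 3.1.** *The function $\mathsf D$ is symmetric, jointly convex and invariant under common shifts. In particular, convolving both arguments with the same law does not increase it. Moreover,*

$$
0\le\mathsf D\le H^2,\qquad \mathsf D(P,P'')\le5\,\mathsf D(P,P')+5\,\mathsf D(P',P''). \tag{3.1}
$$

*The function $\eta(\omega,t)=\sup_{|s|\le\omega}H^2(F_t,F_t+s)$ satisfies*

$$
\eta(\omega,t)\le\mathcal H(\omega),\qquad\text{and}\qquad \eta(\omega,t)\le\frac\omega t\,\mathcal H(t)\quad\text{if }\omega\le t. \tag{3.2}
$$

**Proof.** The first assertions follow from (2.2). Let $f,f'$ be densities of $P,P'$ with respect to a common measure. Pointwise maximization gives
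$$\mathsf D\le\frac14\int\frac{(f-f')^2}{f+f'}\le H^2.$$

Write $D=\mathsf D(P,P')$. Testing with $\psi^2/2$ gives $P'\psi^2\le3P\psi^2+4D$. Testing with $\psi/4$ then gives

$$
|P\psi-P'\psi|\le4D+\tfrac14(P\psi^2+P'\psi^2)\le5D+P\psi^2.
$$

Adding the same inequality with $P''$ in place of $P$ proves (3.1).

The first bound in (3.2) follows from the convexity of $H^2$. For $0<s\le t$, the laws $F_t$ and $F_t+s$ have a common component of weight $1-s/t$. Their remaining components are $F_s$ and $F_s+t$. Convexity gives the second bound. ∎

We shall use (3.1) for chains of three links, with the factor $25$.

**Theorem 3.2.** *Let $x_1,\dots,x_m$ be adapted to a filtration $(\mathcal G_k)$, and let $\widehat P$ be their empirical law. Let $P^{(k)}$ be the conditional law of $x_k$ given $\mathcal G_{k-1}$. Then, for every non-random law $P$,*

$$
\mathbf E\exp\Big(\frac m8\,\mathsf D(\widehat P,P)-6\sum_{k=1}^mH^2(P^{(k)},P)\Big)\le5m^3.
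$$

**Proof.** The function $Z(x_1,\dots,x_m)=m\mathsf D(\widehat P,P)$ changes by at most $2$ when one argument changes. Put

$$
V_k=\ln\int e^{Z(x_1,\dots,x_k,z_{k+1},\dots,z_m)/4}\,P(dz_{k+1})\cdots P(dz_m).
$$

Then $V_m=Z/4$ and $|V_k-V_{k-1}|\le1/2$. By Lemma A.1, $e^{V_0}\le18m^5$.

Fix the past and regard $\phi=e^{(V_k-V_{k-1})/2}-1$ as a function of $x_k$. We have $|\phi|\le1$ and $P(1+\phi)^2=1$, that is, $P\phi+\frac12P\phi^2=0$. Let $f_k,f$ be densities of $P^{(k)},P$, and put $d=\sqrt{f_k}-\sqrt f$. Then

$$
(f_k-f)\phi=d^2\phi+2d\sqrt f\,\phi\le3d^2+\tfrac12f\phi^2.
$$

Integration gives $P^{(k)}\phi\le6H^2(P^{(k)},P)$. Hence $\exp\big(V_k/2-6\sum_{i\le k}H^2(P^{(i)},P)\big)$ is a supermartingale. Its initial value is at most $5m^3$. ∎

## 4. Model selection

Fix an integer $r\ge0$ and put $q=K+r+2$ and $J=\lceil\log_2p\rceil$. Let $\mathbb T$ be the set of integer powers of $2$ in $[N^{-2q},N^{4q}]$.

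**Cells.** For $0\le j\le J$, the *cells of level $j$* are the nonempty sets of phases

$$
\{x:\ (i-1)p2^{-j}<x\le ip2^{-j}\},\qquad 1\le i\le2^j.
$$

These partitions are nested. A cell of level $j$ has at least $p2^{-j-1}$ elements, and cells of level $J$ are singletons. Let $\mathcal P_j$ be the space of $p$-periodic sequences which are polynomials of degree at most $r$ on each cell of level $j$.

**Fits.** For each cell $I$, consider the polynomials of degree at most $r$ bounded by $N^{2q}$ on $I$. Fix an $N^{-2q}$-net $\mathcal N_I$ of this set in the maximum norm on $I$, with at most $(3N^{4q})^{r+1}$ elements.

A *fit of level $j$* is a pair $(g,c)$. Here $g\in\mathcal P_j$, and its restriction to each cell $I$ of level $j$ belongs to $\mathcal N_I$. The number $c$ is a multiple of $N^{-3q}$ in $[-a_*,0]$. If $a$ is known, we take $c=b$ instead. The residuals of the fit are $Y_l-g_l-cX_l$.

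**Samples.** A *tube* over a cell $I$ is a set

$$
\{l\le N:\ \text{the phase } x \text{ of } l\text{ lies in }I,\ |X_l-\pi(x)|\le w\},\qquad \pi\in\mathcal N_I,\quad w\in\mathbb T\cup\{\infty\}.
$$

Put $m_j=\lceil\nu N2^{-j}\rceil$, where $\nu=\nu(r,\kappa,K)>0$ is given in (7.3). A *$j$-sample* consists of the first $m_j$ indices of a tube over a cell of level at least $j$, provided that the tube has that many indices. For a fit and a sample $B$, let $\widehat F_{B,t}$ be the empirical law of the residuals in $B$, convolved with the uniform law on $[0,t]$.

**Selection rule.** Put $A=2\cdot10^7/\kappa$ and $\lambda=c_0\ln N$, where $c_0=c_0(q)$ is given in Lemma 7.1. A fit of level $j$ is *accepted at scale* $t\in\mathbb T$ if

$$
\mathsf D(\widehat F_{B,t},\widehat F_{B',t})\le125\,\lambda/m_i\quad\text{for all } j\le i\le J\text{ and all }i\text{-samples }B,B', \tag{4.1}
$$

$$
\mathsf D(\widehat F_{B,t},\widehat F_{B,t}+t)\ge A\lambda/m_j\quad\text{for all }j\text{-samples }B. \tag{4.2}
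$$

The first requirement says that the residuals look alike everywhere. The second says that a shift by $t$ would have been noticed. We select a fit $(g,c)$, of any level, which is accepted at the smallest possible scale. Ties are broken in a fixed order. If no fit is accepted, we take $g=0$ and $c=0$.

**The estimator.** Let $\bar g$ be the average of $g$ over a period. Let $\Phi^*$ be the periodic solution with zero average of

$$
p(\Phi^*_{l+1}-\Phi^*_l)-c\,\Phi^*_l=g_l-\bar g, \tag{4.3}
$$

and put $\theta^*_l=p(\Phi^*_{l+1}-\Phi^*_l)$. On $(t_{l-1},t_l]$, define $S^*$ as the polynomial of degree at most $r$ whose average over $(t_{l+i-1},t_{l+i}]$ is $\theta^*_{l+i}$ for $0\le i\le r$.

## 5. Main results

### 5.1. Oracle inequality

Let $d_j$ denote the distance to $\mathcal P_j$ in the maximum norm, and put $E_j=d_j(\theta)+a_*d_j(\Phi)$.

**Theorem 5.1.** *Assume H₁ and H₂. There is a constant $\mathbf C=\mathbf C(r,a_*,\kappa,K)$ with the following property. If $N\ge\max(\mathbf C,2/\alpha)$ and $\|S\|_\infty\le N$, then with probability at least $1-\alpha$,*

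$$
\max_l|\theta^*_l-\theta_l|\le\mathbf C\inf\big\{E_j+t+N^{-q}:\ 0\le j\le J,\ t>0,\ N2^{-j}\mathcal H(t)\ge\mathbf C\ln N\big\}.
$$

### 5.2. Optimality for each noise distribution

Let $k=\lceil\beta\rceil-1$. The Hölder ball $\Sigma(\beta,L)$ consists of the $1$-periodic functions with zero mean such that $|S^{(k)}(x)-S^{(k)}(x')|\le L|x-x'|^{\beta-k}$. Define

$$
\mathcal R_Q(\widetilde S)=\inf\Big\{\delta:\sup_{S\in\Sigma(\beta,L)}\mathbf P_{Q,S}\big(\|\widetilde S-S\|_\infty>\delta\big)\le\alpha\Big\},\qquad \mathcal R^*_Q=\inf_{\widetilde S}\mathcal R_Q(\widetilde S).
$$

The last infimum is over all estimators, including those which use $Q$, $\beta$ and $L$.

**Theorem 5.2.** *Assume H₁ and H₂, and fix $0<\beta\le r+1$ and $0<\chi<1$. There is a constant $\mathbf C$, depending only on $r,a_*,\kappa,K,\alpha,\beta,\chi$, such that*

$$
\mathbf C^{-1}Lh_*^\beta\le\mathcal R_Q^*\le\mathcal R_Q(S^*)\le\mathbf C\,Lh_*^\beta
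$$

*whenever $N\ge\mathbf C$, $n\ge\ln N$, $N^{-1}\le L\le N$ and $h_*\le N^{-\chi}$.*

**Remark 5.1.** By Propositions 2.1 and 2.2, one estimator and one constant serve all $a\in[-a_*,0]$ and all centred Thorin processes with kurtosis at most $\varkappa$ and variance at most $N$. For known $a$, and in particular for Lévy noise, they serve the whole Thorin class. Non-regular models are included. For instance, if $a=0$ and $u$ is a gamma process with shape $sp$ per unit time, then $F$ is a gamma law of shape $s$. Its Fisher information is infinite for $s\le2$.

### 5.3. Explicit rates and the limits of adaptation

In this subsection $\beta\le r+1$ and $L$ are fixed, $n\to\infty$, and $n^\epsilon\le p\le n^{1/\epsilon}$ for a fixed $\epsilon>0$.

**Corollary 5.3.** *Let the noise be fixed and satisfy H₂. Then*

$$
\mathcal R_Q(S^*)\asymp\mathcal R_Q^*\asymp p^{-\beta}+\Big(\frac{\ln n}{n\,p^{2/\gamma-1}}\Big)^{\beta/(2\beta+1)}
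$$

*in each of the following cases:*

1. *$u$ has a nonzero Brownian part, and $\gamma=2$;*
2. *$u$ is a Thorin process without Brownian part, $0<\gamma<2$, and $k_+(x)+k_-(x)\asymp x^{-\gamma}$ as $x\to0$.*

*For gamma, variance gamma and compound Poisson processes, both risks are of order $p^{-\beta}$, as they would be without noise.*

**Theorem 5.4.** *Let $a=0$ and let $n$ be large. For every estimator $\widetilde S$ there is a compound Poisson noise $Q$, depending on $n$, $p$ and $\widetilde S$, such that*

$$
\mathcal R^*_Q\le\mathbf C\,p^{-\beta}\qquad\text{and}\qquad\mathcal R_Q(\widetilde S)\ge\mathbf C^{-1}(\ln n/n)^{\beta/(2\beta+1)},
$$

*where $\mathbf C=\mathbf C(\beta,L,\epsilon)$.*

## 6. Properties of the model (1.1)

### 6.1. An elementary bound

**Lemma 6.1.** *If an interval of length $w\ge0$ has $F$-measure at least $1/2$, then for $t\le s\le2t$,*

$$
\mathsf D(F_t,F_t+s)\ge\frac1{512}\min(1,t^2/w^2).
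$$

*The same lower bound holds for $\mathcal H(t)$.*

**Proof.** We may take the interval to be $[0,w]$. Put $v=\max(w,t)$. Let $\psi$ increase linearly from $0$ to $1$ on $[0,4v]$ and be constant on either side. Then $d=(F_t+s)\psi-F_t\psi\ge t/(8v)$. Testing with $d\psi/4$ gives $\mathsf D\ge d^2/8$. Finally, $\mathcal H(t)\ge\mathsf D(F_t,F_t+t)$ by Lemma 3.1. ∎

We shall also use the standard bound $\mathcal H(t)\le\min(1,\mathcal It^2/8)$. It holds whenever $F$ has a convolution factor with Fisher information $\mathcal I$.

### 6.2. Two properties of the Thorin class

We need three known facts.

**(a)** A non-degenerate Thorin law is self-decomposable. It therefore has a unimodal density [18, Theorems 27.13 and 53.1].

**(b)** Write $k_+(x)+k_-(x)=\int e^{-zx}\,\mathcal U(dz)$, and let $\varrho^2$ be the Gaussian variance. The Lévy–Khintchine formula gives

$$
-\ln|\widehat f(v)|=\frac{\varrho^2v^2}2+\frac12\int\ln(1+v^2/z^2)\,\mathcal U(dz).
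$$

This is a nondecreasing convex function of $\ln v$ for $v>0$.

**(c)** A Thorin law is the convolution of two laws [12], [13, Corollaries 1.5 and 1.9]. The first is a mixture of exponential laws, reflected exponential laws and a point mass at zero. The second is a weak limit of shifted convolutions of exponential and reflected exponential laws.

The first lemma shows that unimodal tests lose only a constant factor.

**Lemma 6.2.** *If $F$ is a Thorin law or is log-concave, then $\mathsf D(F_1,F_1+s)\ge\frac14H^2(F_1,F_1+s)$ for all $s\ge1$.*

**Proof.** The density of $F_1$ is $G(x)=F((x-1,x])$. Write $G^s=G(\cdot-s)$. Suppose that

$$
\{G>cG^s\}\ \text{ and }\ \{G^s>cG\}\quad\text{are intervals for every }c\ge1. \tag{6.1}
$$

Then the functions $(G-G^s)_\pm/(2(G+G^s))$ are unimodal. Testing with both and averaging gives

$$
\mathsf D\ge\frac18\int\frac{(G-G^s)^2}{G+G^s}\ge\frac14H^2.
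$$

If $F$ is log-concave, then so is $G$. The ratio $G/G^s$ is monotone, and (6.1) holds.

Now consider the Thorin class. Weak convergence of $F$ implies convergence of $F_1$ in total variation, by Scheffé's lemma. So the asserted inequality passes to weak limits. By (c), it is enough to prove (6.1) for a finite mixture of exponential and reflected exponential laws, convolved with finitely many such laws. By reflection, it is enough to treat $v=G-cG^s$.

First let $F$ be the mixture itself. Then $G$ is continuous. It is nondecreasing and convex on $(-\infty,0]$, concave on $[0,1]$, and nonincreasing and convex on $[1,\infty)$.

For $x\le0$ we have $G(x)=\sum_iw_ie^{z_ix}$ with $w_i\ge0$. With $z_0=s^{-1}\ln c$,

$$
e^{-z_0x}v(x)=\sum_iw_i\big(1-e^{-(z_i-z_0)s}\big)e^{(z_i-z_0)x}.
$$

Every term is nondecreasing. Hence, on $(-\infty,0]$, once $v$ is positive it stays positive.

On $[0,1]$ the function $v$ is concave. It is nonincreasing on $[1,s]$, convex on $[s,s+1]$, and nonpositive on $[s+1,\infty)$. Hence, on $[1,\infty)$, once $v$ is nonpositive it stays nonpositive. It follows that $\{v>0\}$ is an interval.

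Convolution with an exponential law of rate $z$ preserves this property. Indeed, the convolution has the sign of $\int_{-\infty}^xe^{zy}v(y)\,dy$. This integral starts from zero and is first nonincreasing, then increasing, then nonincreasing. Reflected exponential laws are treated symmetrically. ∎

The second lemma shows that blurring also loses only a constant factor.

**Lemma 6.3.** *If $F$ is a non-degenerate Thorin law or has a log-concave density, then $\mathcal H(1)\le\mathbf C\,H^2(F_1,F_1+s)$ for all $s\ge1$, with an absolute constant $\mathbf C$.*

**Proof.** Let $f$ be the density of $F$, with mode at $0$, and let $G$ be as above. The derivative $G'=f-f(\cdot-1)$ is nonnegative on $(-\infty,0)$, nonincreasing on $(0,1)$ and nonpositive on $(1,\infty)$. Thus $G$ is unimodal, its maximum $\bar G$ is attained in $[0,1]$, and

$$
\|f-f(\cdot-1)\|_1=2\bar G. \tag{6.2}
$$

For a unimodal density, the Hellinger distance to its shift by $s$ is nondecreasing in $s\ge0$. To see this, write its square root as an integral of indicators of nested intervals. The overlap of two nested intervals does not increase as one of them is shifted.

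It is therefore enough to prove $T\le\mathbf CT_1$, where

$$
T=\|\sqrt f-\sqrt f(\cdot-1)\|_2^2,\qquad T_1=\|\sqrt G-\sqrt G(\cdot-1)\|_2^2.
$$

Fix $M=217^4$.

*Case 1: $\min(f(-M),f(M))\le\bar G/12$.* We have $\int_{-1}^2G\ge F([-1,1])\ge\bar G$. On one of the two translates of $[-1,2]$ by $\pm(M+2)$, the integral of $G$ is at most $\bar G/4$. The triangle inequality gives $(M+2)\sqrt{T_1}\ge\frac12\sqrt{\bar G}$. By (6.2), $T\le2\bar G\le8(M+2)^2T_1$.

*Case 2: $f>\bar G/12$ on $[-M,M]$.* For $x\notin[-1,2]$, the monotonicity of $f$ on each half-line gives

$$
|\sqrt{f(x)}-\sqrt{f(x-1)}|\le|\sqrt{G(x+1)}-\sqrt{G(x-1)}|.
$$

So these $x$ contribute at most $4T_1$ to $T$. It remains to bound the contribution $T_0$ of $[-1,2]$.

Suppose first that $f$ is log-concave. Then $\bar G\ge f(1)\ge f(0)^{1-1/M}(\bar G/12)^{1/M}$, so $f\le2\bar G$. Thus, on $[-M,M]$, increments of $\sqrt f$ and of $\sqrt{\bar G}\ln f$ are comparable up to absolute constants. The function $\ln f(x)-\ln f(x-1)$ is monotone. Its modulus at $x\in[-1,2]$ is therefore at most the larger of its moduli at $x\pm3$. Hence $T_0\le\mathbf CT_1$.

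Now let $F$ be a Thorin law. We have

$$
T_0\le\frac3{\bar G}\|f-f(\cdot-1)\|_2^2,\qquad\|G-G(\cdot-1)\|_2^2\le4\bar G\,T_1. \tag{6.3}
$$

By (b), there is $\vartheta\ge0$ such that $|\widehat f(v)|\le|\widehat f(1)|v^{-\vartheta}$ for all $v>0$. By (6.2), $|\widehat f(1)|\le2\bar G/|1-e^{i}|\le3\bar G$. If $\vartheta\le3/4$, integration against the Fejér kernel gives

$$
\frac{M\bar G}6\le F([-M,M])\le3M\int_0^{1/M}|\widehat f(v)|\,dv\le36M^{3/4}\bar G.
$$

This contradicts the choice of $M$. So $\vartheta>3/4$, and

$$
\int_1^\infty|\widehat f|^2\le2|\widehat f(1)|^2\le4\int_{1/2}^1|\widehat f|^2.
$$

On $[0,1]$ the ratio $|\widehat G|/|\widehat f|$ is bounded below by an absolute constant. Plancherel's identity now yields

$$
\|f-f(\cdot-1)\|_2^2\le\mathbf C\int_0^1|\widehat f(v)|^2\sin^2(v/2)\,dv\le\mathbf C\|G-G(\cdot-1)\|_2^2.
$$

Together with (6.3), this gives $T_0\le\mathbf CT_1$. ∎

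### 6.3. Proof of Proposition 2.1

If $u$ is a Thorin process, the functions $k_\pm$ of $\varepsilon_1/p$ are

$$
\int_0^{1/p}k_\pm(xe^{-as})\,ds. \tag{6.4}
$$

They are completely monotone, so $F$ is a Thorin law. The Thorin class and the log-concave class are invariant under scaling. We may thus take $t=1$, and cases 1 and 2 follow from Lemmas 6.2 and 6.3.

In case 3, $F$ has an atom of mass at least $1/2$. Apply Lemma 6.1 with $w=0$.

In case 4, $\varepsilon_1$ is the sum of a centred Gaussian variable of variance $v^2\asymp p$ and an independent remainder. By integration by parts, the remainder is at most $2p\sup_{s\le1/p}|z_s|$ in modulus, where $z$ is $u$ without its Brownian part. This is $o_{\mathbf P}(\sqrt p)$. For large $p$, Lemma 6.1 therefore applies with $w=2v$. Since $\mathcal H(t)\le\min(1,t^2/(8v^2))$, we obtain $\kappa=1/512$.

For the last assertion, Chebyshev's inequality allows $w^2=8v^2/\varsigma$ for every $p$. ∎

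### 6.4. Proof of Proposition 2.2

We claim that there are a scale $0<\sigma_n\le N$ and positive constants $\epsilon,\mathbf C,v,\pi_0$ such that

$$
\mathbf E\sup_{k\le t\le k+1}|\xi_t|^\epsilon\le\mathbf C\sigma_n^\epsilon,\qquad\inf_z\mathbf P\big(|\xi_s-z|\ge v\sigma_n\sqrt{s/n}\big)\ge\pi_0 \tag{6.5}
$$

for $0\le k<n$ and $1\le s\le n$. Note that on $[k,k+1]$ we have $\sup|\xi_t|\le|\xi_k|+2\sup|u_t-u_k|$.

In case 1 take $\epsilon=2$ and $\sigma_n^2=\operatorname{Var}\xi_n\ge e^{-2a_*}\mathbf Eu_1^2$. The first bound follows from Doob's inequality. By concavity, $\operatorname{Var}\xi_s\ge(s/n)\sigma_n^2$. Computing the fourth cumulant gives

$$\mathbf E\xi_s^4\le(3+\varkappa e^{2a_*})(\operatorname{Var}\xi_s)^2.$$

The second bound follows from the Paley–Zygmund inequality applied to $(\xi_s-z)^2$.

In case 2 take $\sigma_n=1$ and $\epsilon\le1$. The supremum of $|u|$ on $[0,1]$ has a finite moment of order $\epsilon$ [18, Theorem 25.18]. The variable $\xi_k$ is a sum of independent copies of $\xi_1$ with geometrically decreasing weights. This gives the first bound. The second holds because $\xi_s$ has an independent summand distributed as the non-degenerate variable $\xi_1$.

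Let $R$ be an integer and $n\ge8R$. Consider the progressions

$$
l,\ l+sp,\ \dots,\ l+Rsp,\qquad 1\le l\le p\lceil n/2\rceil,\quad n/(4R)\le s\le n/(2R),
$$

with integer $s$. They lie in $\{1,\dots,N\}$, and there are at least $pn^2/(16R)$ of them. Call a progression good if all its values of $\zeta$ lie in $[-W,W]$ and two consecutive ones differ by at least $v\sigma_n/(2\sqrt R)$. By (6.5) and the Markov property, it fails to be good with probability at most

$$
(1-\pi_0)^R+(R+1)\mathbf C(\sigma_n/W)^\epsilon.
$$

Choose $R$, and then the ratio $W/\sigma_n$, so that this is at most $\alpha/12$. By Markov's inequality, at least half of the progressions are good with probability at least $1-\alpha/6$. A given pair is consecutive in at most $R$ progressions, so we obtain at least $pn^2/(32R^2)$ separated pairs.

In the same way, with probability at least $1-\alpha/6$ we have $\sup|\xi|\le W$ on at least half of the periods. For large $K$, (6.5) also gives $\max_l|\zeta_l|\le N^K$ with probability at least $1-\alpha/6$. Enlarging $K$ and replacing $W$ by $\min(W,N^K)$ completes the proof. ∎

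## 7. Proofs

### 7.1. Two lemmas on the residuals

In Sections 7.1 and 7.2, $\|S\|_\infty\le N$ and $N$ is large in terms of $a_*$. By (2.1), the residuals of a fit $(g,c)$ are $\varepsilon_l+e_l$, where

$$
e_l=\Delta_l+(b-c)\zeta_l,\qquad\Delta=\theta-c\Phi-g. \tag{7.1}
$$

Write $\operatorname{osc}$ for the maximum minus the minimum. For a sample $B$, let $z_B$ be the value of $e$ at its first index, and let $\omega_B$ be the oscillation of $e$ on $B$.

**Lemma 7.1.** *For a suitable $c_0=c_0(q)\ge1$, the following holds with probability at least $1-1/N$. For every $i$, every fit of level at most $i$, every $i$-sample $B$ and every $t\in\mathbb T$,*

$$
\mathsf D(\widehat F_{B,t},F_t+z_B)\le48\,\eta(\omega_B,t)+\lambda/m_i. \tag{7.2}
$$

**Proof.** Fix $i$, $t$, $c$, the parameters of the tube, and the restriction of $g$ to its cell. There are at most $N^{\mathbf C(q)}$ such choices.

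Both $e_l$ and the event that $l$ belongs to the tube are determined by $\varepsilon_1,\dots,\varepsilon_{l-1}$. Let $l_1<l_2<\dots$ enumerate the tube. To make this sequence infinite, append all indices $l>N$, with new i.i.d. innovations and $e_l=0$.

Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of the innovations, and put

$$
x_k=\varepsilon_{l_k}+tU_k+e_{l_k}-e_{l_1}.
$$

Given the innovations before $l_k$ and $U_1,\dots,U_{k-1}$, the law of $x_k$ is $F_t+e_{l_k}-e_{l_1}$. Apply Theorem 3.2 with $P=F_t$ and $m=m_i$. The Hellinger terms do not involve the $U_k$. Since $\mathsf D$ is convex, Jensen's inequality allows us to average the empirical law over the $U_k$. If the sample exists, this average is $\widehat F_{B,t}-z_B$.

By Markov's inequality, the probability that the sample exists and violates (7.2) is at most $5N^3e^{-\lambda/8}$. A union bound finishes the proof. ∎

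We now fix the constants

$$
\epsilon=\frac\kappa{9600},\quad R=\Big\lceil\frac{40K}\epsilon\Big\rceil,\quad\epsilon_1=\frac{\epsilon^2}{800K},\quad M=\frac4{\epsilon_1},\quad\nu=\frac{2^{-k-1}}{KR^2}, \tag{7.3}
$$

where $k$ is the least integer with $2^k\ge48(r+1)^2/\epsilon_1$.

**Lemma 7.2.** *Suppose that $a$ is known or that $\mathcal E$ occurs. Let a fit of level at most $j$ satisfy $\delta:=\operatorname{osc}\Delta\ge M(E_j+N^{-q})$. Then there are $j$-samples $B,B'$ such that*

$$
s:=|z_B-z_{B'}|\ge\delta/M,\qquad\max(\omega_B,\omega_{B'})\le\epsilon s.
$$

**Proof.** Put $i=\min(j+k,J)$. We first show that the oscillation of $\Delta$ on each cell of level $i$ is at most $\epsilon_1\delta$.

This is clear if $i=J$. Otherwise, $\Delta$ is within $E_j$ of an element of $\mathcal P_j$, whose oscillation is at most $3\delta$. The convex hull of a cell of level $j$ has length $\ell\ge p2^{-j-1}\ge2r^2$. Let $\pi$ be the polynomial on this cell, minus one of its values. Markov's polynomial inequality on the hull gives

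$$
\|\pi'\|_\infty\le2r^2\|\pi\|_\infty/\ell,\qquad\text{while}\qquad\|\pi\|_\infty\le3\delta+\tfrac12\|\pi'\|_\infty.
$$

Hence $\|\pi'\|_\infty\le12r^2\delta/\ell$. On a cell of level $i$ we obtain $\operatorname{osc}\Delta\le2E_j+24r^22^{-k}\delta\le\epsilon_1\delta$.

If $a$ is known, then $e=\Delta$. Take the tubes with $w=\infty$ over the cells of level $i$ containing the maximum and the minimum of $\Delta$. Their $j$-samples have the required properties.

Now suppose that $\mathcal E$ occurs. Let $I$ be a cell of level $i$, and let $|z|\le W$ and $0<v\le W$. Some element of $\mathcal N_I$ is within $d=d_j(\Phi)+N^{-2q}$ of $\Phi+z$ on $I$. Consider the tube around it with $v+d\le w\le2(v+d)$. It contains every index with phase in $I$ and $|\zeta_l-z|\le v$. On this tube $|\zeta_l-z|\le2v+3d$. Since $3a_*d\le\epsilon_1\delta$, every index $l$ of the tube and every $x\in I$ satisfy

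$$
|e_l-\Delta_x-(b-c)z|\le2\epsilon_1\delta+2|b-c|v. \tag{7.4}
$$

Put $V=|b-c|W$ and distinguish two cases.

*Case 1: $V\le\epsilon\delta/20$.* Take the cells containing the maximum and the minimum of $\Delta$, with $z=0$ and $v=W$. Each tube contains at least half of the indices with phase in its cell. By (7.4), the values of $e$ on the two tubes lie within $\epsilon\Gamma/5$ of two numbers at distance $\Gamma=\delta$.

*Case 2: $V>\epsilon\delta/20$.* Some cell $I$ of level $i$ carries at least $|I|n^2/K$ of the pairs in the definition of $\mathcal E$. Cover $[-W,W]$ by $R$ intervals of half-length $v=W/R$. Some pair of these intervals carries at least $|I|n^2/(KR^2)$ of those pairs. Each of the two intervals then contains $\zeta_l$ for at least $|I|n/(KR^2)$ indices with phase in $I$. Their centres are at distance at least $W/(2K)$.

By (7.4), the values of $e$ on the two corresponding tubes lie near two numbers at distance $\Gamma\ge V/(2K)\ge\epsilon\delta/(40K)$. The deviation is at most

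$$
2\epsilon_1\delta+\frac{2V}R\le\frac{\epsilon V}{10K}\le\frac{\epsilon\Gamma}5.
$$

In both cases each tube has at least $\nu N2^{-j}$ indices, so it defines a $j$-sample. For these samples $s\ge\Gamma/2\ge\delta/M$, and the oscillations are at most $2\epsilon\Gamma/5\le\epsilon s$. ∎

### 7.2. Proof of Theorem 5.1

We work on the event of Lemma 7.1, intersected with $\mathcal E$ if $a$ is unknown. Its probability is at least $1-\alpha$.

Put $A'=25(A+4)/\kappa$. Let $j_1$ and $t_1$ satisfy $N2^{-j_1}\mathcal H(t_1)\ge A'\lambda/\nu$. Let $t_0$ be the least integer power of $2$ such that

$$
t_0\ge t_1+400A'(E_{j_1}+N^{-q}).
$$

It suffices to prove that $\max_l|\theta_l^*-\theta_l|\le2Mt_0$.

*Step 1: reduction to $\Delta$.* Let $(g,c)$ be the selected fit, and let bars denote averages over a period. By (4.3), the periodic sequence $v=\Phi-\bar\Phi-\Phi^*$ satisfies

$$
v_{l+1}=(1+c/p)v_l+(\Delta_l-\bar\Delta)/p.
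$$

Since $-p\le c\le0$, we get $|c|\max|v_l|\le\operatorname{osc}\Delta$. Therefore

$$
\max_l|\theta_l^*-\theta_l|=\max_l p|v_{l+1}-v_l|\le2\operatorname{osc}\Delta.
$$

We must show that $\operatorname{osc}\Delta\le Mt_0$. This is immediate if $t_0>N^{4q}$, so assume that $t_0\in\mathbb T$.

*Step 2: some fit is accepted at scale $t_0$.* Let $j_0\ge j_1$ be the largest level with

$$
m_{j_0}\mathcal H(t_0)\ge A'\lambda. \tag{7.5}
$$

Choose the admissible $c$ nearest to $b$. Then choose the admissible $g$ of level $j_0$ nearest to $\theta-c\Phi$. For this fit, (7.1) gives $\operatorname{osc}e\le\omega:=2E_{j_0}+4N^{-2q}\le t_0$. We claim that

$$
48\,\eta(\omega,t_0)\le48\frac\omega{t_0}\mathcal H(t_0)\le\frac\lambda{m_{j_0}}.
$$

If $j_0<J$, maximality gives $m_{j_0}\mathcal H(t_0)<2A'\lambda$, and the claim follows from $96A'\omega\le t_0$. If $j_0=J$, then $E_{j_0}=0$ and $48\omega/t_0\le1/N$, which again gives the claim.

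By (7.2), every $i$-sample with $i\ge j_0$ satisfies $\mathsf D(\widehat F_{B,t_0},F_{t_0}+z_B)\le2\lambda/m_i$. Also $\mathsf D(F_{t_0}+z_B,F_{t_0}+z_{B'})\le\lambda/m_i$. So (3.1) yields (4.1).

For a $j_0$-sample, H₁ and (3.1) give

$$
\kappa\mathcal H(t_0)\le25\Big(\frac{4\lambda}{m_{j_0}}+\mathsf D(\widehat F_{B,t_0},\widehat F_{B,t_0}+t_0)\Big).
$$

Together with (7.5), this is (4.2).

*Step 3: the selected fit is accurate.* By Step 2, the selected fit has some level $j$ and is accepted at a scale $t\le t_0$. Suppose that $\operatorname{osc}\Delta>Mt_0$, and put $i=\max(j,j_0)$.

Lemma 7.2 provides two $i$-samples $B,B'$ with $t_0\le s\le2\max|e_l|\le N^{4q}$. Choose $\tau\in\mathbb T$ with $\tau\le s<2\tau$. Then $\tau\ge t_0$, and $\omega_B,\omega_{B'}\le2\epsilon\tau$.

Since $\tau/t$ is an integer, the uniform law on $[0,t]$ is a convolution factor of the uniform law on $[0,\tau]$. So (4.1) also holds with $\tau$ in place of $t$. Combining it with H₁, (3.1), (3.2) and (7.2), we find

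$$
\kappa\mathcal H(\tau)\le\mathsf D(F_\tau+z_B,F_\tau+z_{B'})\le25\Big(192\,\epsilon\,\mathcal H(\tau)+\frac{127\lambda}{m_i}\Big).
$$

By the choice of $\epsilon$,

$$
m_i\mathcal H(\tau)\le A_0\lambda,\qquad A_0=6350/\kappa.
$$

If $i=j_0$, this contradicts (7.5). If $i=j$, use (7.2) at scale $t$, together with $\eta(\omega_B,t)\le\mathcal H(\tau)$ and $\mathsf D(F_t,F_t+t)\le\mathcal H(\tau)$. This gives

$$
\mathsf D(\widehat F_{B,t},\widehat F_{B,t}+t)\le25(97A_0+2)\frac\lambda{m_j}<\frac{A\lambda}{m_j},
$$

which contradicts (4.2). Hence $\operatorname{osc}\Delta\le Mt_0$. ∎

### 7.3. Proof of Theorem 5.2

*Upper bound.* Let $S\in\Sigma(\beta,L)$. The function $S$ and its derivatives of order less than $\beta$ have zero mean, so they are all bounded by $L$. Apply Taylor's formula to $x\mapsto p\int_{x-1/p}^xS$ and to $x\mapsto\int_0^xS$. This gives $E_j\le(1+a_*)L2^{-j\beta}$.

Let $\mathbf C_1\ge1$ be the constant of Theorem 5.1. Take $t=L(2h_*)^\beta$, and choose $j$ with $2\mathbf C_1h_*\le2^{-j}<4\mathbf C_1h_*$. For large $N$ we have $0\le j\le J$. By (1.2), $N2^{-j}\mathcal H(t)\ge\mathbf C_1\ln N$. Also $N^{-q}\le Lp^{-\beta}\le Lh_*^\beta$. Hence $\max_l|\theta_l^*-\theta_l|\le\mathbf CLh_*^\beta$ with probability at least $1-\alpha$.

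The reconstruction of $S^*$ from $\theta^*$ is linear and local, reproduces polynomials of degree $r$, and has norm depending only on $r$. Therefore

$$
\|S^*-S\|_\infty\le\mathbf C\big(\max_l|\theta_l^*-\theta_l|+Lp^{-\beta}\big), \tag{7.6}
$$

and the upper bound follows.

*Lower bound.* Put $M_1=16/\chi$. For a small $c_1>0$, the two signals $\pm c_1Lp^{-\beta}\sin(2\pi px)$ belong to $\Sigma(\beta,L)$ and produce the same observations. This proves the bound when $h_*\le2M_1/p$.

Otherwise, choose a multiple $h$ of $1/p$ in $[h_*/(2M_1),h_*/M_1]$. The inequality in (1.2) fails at $h_*/2$, so

$$
Nh\,\mathcal H(Lh^\beta)\le\frac2{M_1}\ln N.
$$

Since $Nh\ge n\ge\ln N$, we also have $\mathcal H(Lh^\beta)\le1/2$.

Let $\varphi$ be a smooth function supported in $(0,1)$, with zero integral and $\|\varphi\|_\infty=1$. Consider the periodic signals given on $[0,1]$ by

$$
S_\sigma(x)=c_1Lh^\beta\sum_{0\le i<\lfloor1/h\rfloor}\sigma_i\,\varphi(x/h-i),\qquad\sigma_i\in\{0,1\}.
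$$

They belong to $\Sigma(\beta,L)$ if $c_1\le1/(1+a_*)$ is small enough.

For known $Q$, the observations are equivalent to the independent variables $Y_l-bX_l=\theta_l-b\Phi_l+\varepsilon_l$. Since $\varphi$ has zero integral, each $\sigma_i$ affects only its own $Nh$ variables. It shifts them by at most $Lh^\beta$. The Hellinger affinity between its two values is thus at least

$$
\big(1-\mathcal H(Lh^\beta)\big)^{Nh}\ge N^{-\chi/4}.
$$

Under the uniform prior on $\sigma$, we have at least $N^\chi$ independent testing problems. Each has Bayes error at least $N^{-\chi/2}/4$. The probability of recovering all of $\sigma$ is therefore at most $\exp(-N^{\chi/2}/4)$, which is below $1/2$ for large $N$. An estimator with error less than $c_1Lh^\beta/2$ recovers $\sigma$. This proves the lower bound. ∎

### 7.4. Proof of Corollary 5.3

Condition H₁ holds for large $n$ by Proposition 2.1. We show that in cases 1 and 2,

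$$
\mathcal H(t)\asymp\min(1,t^2/w_p^2),\qquad w_p=p^{1-1/\gamma}. \tag{7.7}
$$

In case 1 this was obtained in Section 6.3.

In case 2, the real part of the Lévy exponent of $u$ at $v$ is at most $\mathbf C(1+|v|^\gamma)$ in modulus. The characteristic function of $\varepsilon_1$ therefore has modulus at least $0.99$ for $|v|\le1/(\mathbf Cw_p)$. Apply the truncation inequality to $\varepsilon_1-\varepsilon_2$. It shows that some interval of length $\mathbf Cw_p$ has $F$-measure at least $1/2$. Lemma 6.1 gives the lower bound in (7.7).

For the upper bound take $x_0=c_1p^{-1/\gamma}$ with small $c_1$. The larger of $k_\pm(x_0)$, say $k_+(x_0)$, satisfies $k_+(x_0)\ge3p$ and $k_+(x_0/2)\le\mathbf Ck_+(x_0)$. Since $k_+$ is nonincreasing and log-convex, $k_+(x)\ge3p\,e^{-\mathbf Cx/x_0}$ for all $x>0$. By (6.4), $F$ has a gamma convolution factor with shape $3$ and scale of order $w_p$. Its Fisher information is of order $w_p^{-2}$. This proves (7.7).

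Since $n\ge\ln N$, definition (1.2) now gives

$$
h_*\asymp\max\big\{1/p,\ (w_p^2\ln N/N)^{1/(2\beta+1)}\big\}.
$$

This is polynomially small, and Theorem 5.2 applies.

For gamma and variance gamma processes the functions $k_\pm$ are bounded. So the lower bound in (7.7) holds with $\gamma=1/(\beta+1)$, that is, with $w_p=p^{-\beta}$. For compound Poisson processes, Lemma 6.1 applies with $w=0$. In all these cases $h_*\asymp1/p$. ∎

### 7.5. Proof of Theorem 5.4

As in the lower bounds of [6], we choose the noise at random.

Apply the lower bound construction of Section 7.3 to standard Brownian noise. It gives a finite set of signals with the following property. Averaged over this set, the probability that the error of $\widetilde S$ exceeds $\delta_n=\mathbf C^{-1}(\ln n/n)^{\beta/(2\beta+1)}$ is at least $1/2$.

Consider a compound Poisson noise of intensity $\Lambda$ with $\mathcal N(0,1/\Lambda)$ jumps. Its $N$ increments are Gaussian scale mixtures, and they converge in total variation to the Brownian increments as $\Lambda\to\infty$. Fix $\Lambda$ so that the distance is below $1/8$.

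Draw $z_1,\dots,z_m$ independently from $\mathcal N(0,1/\Lambda)$. Let $Q_z$ be the compound Poisson noise of intensity $\Lambda$ whose jumps are $z_i$, with independent uniform labels $i$. Choose $m$ so large that, with probability at least $1-\alpha/2$, no label is repeated on $[0,n]$.

The average of $Q_z$ over $z$ is then within $1/8$ in total variation of the preceding noise. Hence, for a set of $z$ of positive probability, the average error probability exceeds $1/4$. For these $z$ we have $\mathcal R_{Q_z}(\widetilde S)\ge\delta_n$. Fix one whose coordinates are linearly independent over the rationals.

Knowing $z$, one can write $(Y_l-Y_{l+p})/p$ uniquely as an integer combination of the $z_i$. If no label is repeated, the terms with positive coefficients are exactly the jumps in $(t_{l-1},t_l]$. Thus $\theta_1,\dots,\theta_p$ are recovered exactly with probability at least $1-\alpha$. By (7.6), $\mathcal R^*_{Q_z}\le\mathbf Cp^{-\beta}$. ∎

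## A. Appendix

**Lemma A.1.** *If $\widehat P$ is the empirical law of $m$ independent observations from an arbitrary law $P$, then $\mathbf E\exp\big(m\mathsf D(\widehat P,P)/4\big)\le18m^5$.*

**Proof.** By convexity and Jensen's inequality, we may replace $P$ by the empirical law of an independent copy of the sample. Swap each observation with its copy according to independent symmetric signs $\sigma_l$. By the Cauchy–Schwarz inequality, the expectation is then at most $\mathbf Ee^{Z/2}$, where

$$
Z=\sup_{\psi\in\Psi}\Big(\Big|\sum_l\sigma_l\psi(x_l)\Big|-\sum_l\psi^2(x_l)\Big).
$$

Condition on the observations and arrange them in increasing order. The values of $\psi$ are then nondecreasing up to some position and nonincreasing after it. There are $m+1$ possible positions, and the two parts involve independent signs. It therefore suffices to show that $\mathbf Ee^{V/2}\le3m^2$, where

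$$
V=\sup_{v_1\ge\dots\ge v_{m'}\ge0}\Big(\Big|\sum_l\sigma_lv_l\Big|-\sum_lv_l^2\Big),\qquad m'\le m.
$$

Let $M_k$ be the largest modulus of the partial sums of the signs in the block $2^k\le l<2^{k+1}$. Summation by parts and monotonicity give

$$
\Big|\sum_l\sigma_lv_l\Big|\le\sum_kv_{2^k}M_k,\qquad\sum_lv_l^2\ge\sum_k2^{k-1}v_{2^k}^2.
$$

Hence $V\le\sum_kM_k^2/2^{k+1}$. The summands are independent, and there are at most $1+\log_2m$ of them. By the maximal Hoeffding inequality, each exceeds $x$ with probability at most $2e^{-x}$. Thus $\mathbf Ee^{V/2}\le3^{1+\log_2m}\le3m^2$. ∎

## References

[1] Y. Aït-Sahalia, J. Jacod, Fisher's information for discretely sampled Lévy processes, *Econometrica* 76 (2008).

[2] Y. Baraud, L. Birgé, M. Sart, A new method for estimation and model selection: ρ-estimation, *Invent. Math.* 207 (2017).

[3] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, Springer, 1992.

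[4] S. Compton, J. Li, Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more, arXiv:2606.11469.

[5] S. Compton, T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402.

[6] S. Compton, G. Valiant, Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730.

[7] P. L. Davies, A. Kovac, Local extremes, runs, strings and multiresolution, *Ann. Statist.* 29 (2001).

[8] D. L. Donoho, R. C. Liu, Geometrizing rates of convergence, II, *Ann. Statist.* 19 (1991).

[9] S. Gupta, J. C. H. Lee, E. Price, P. Valiant, Finite-sample maximum likelihood estimation of location, *NeurIPS* (2022).

[10] M. Jirak, A. Meister, M. Reiß, Adaptive function estimation in nonparametric regression with one-sided errors, *Ann. Statist.* 42 (2014), 1970–2002.

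[11] V. Konev, S. Pergamenshchikov, Robust model selection for a semimartingale continuous time regression from discrete data, *Stochastic Process. Appl.* 125 (2015).

[12] M. Kwaśnicki, A new class of bell-shaped functions, *Trans. Amer. Math. Soc.* 373 (2020).

[13] M. Kwaśnicki, T. Simon, Characterisation of the class of bell-shaped functions, *Math. Z.* 301 (2022); numbering as in arXiv:1910.07752.

[14] O. V. Lepski, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35 (1990).

[15] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, *COLT* (2015).

[16] H. Masuda, Approximate self-weighted LAD estimation of discretely observed ergodic Ornstein–Uhlenbeck processes, *Electron. J. Stat.* 4 (2010).

[17] E. Pchelintsev, S. Pergamenshchikov, M. Povzun, Improved estimation via model selection method for semimartingale regressions based on discrete data, arXiv:1909.07232.

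[18] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, 1999.

[19] Q. Wang, C. Gao, Instance-optimal adaptive location estimation via multiscale mid-summaries, arXiv:2609.20749.

[20] E. H. Young, R. D. Shah, R. J. Samworth, Outrigger local polynomial regression, arXiv:2603.11282.
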